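\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the best decay rate of the multidimensional wave equation\\ under time-dependent boundary feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
We study the wave equation in a smooth bounded domain of $\R^d$, $d\ge2$, with the boundary feedback $\partial_\nu y+f(t,x)y_t=0$, where the gain $f$ is any positive continuous function. In contrast with the string, no gain produces arbitrarily fast decay. In the plane, the exponential rate of the energy norm never exceeds the perimeter divided by the area. For strictly convex domains we determine the best rate: it is attained, and it equals the value of a max--min problem for billiard rays. The main step is to show that a time-dependent gain removes every low-frequency obstruction. For a ball of radius $R$, the best rate is exactly $\pi/(2R)$ in every dimension $d\ge2$, and time-independent gains cannot approach it.
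\end{abstract}

\section{Introduction and preliminaries}

This work asks how fast a wave can be stabilized by a local boundary feedback whose gain varies in time. Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. We consider the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_{tt}=\Delta y & \text{in } (0,\infty)\times\Omega,\\
\partial_\nu y+f(t,x)\,y_t=0 & \text{on } (0,\infty)\times\Gamma,\\
(y,y_t)(0)=(y_0,y_1) & \text{in } \Omega .
\end{array}\right.
\end{equation}
A \emph{gain} is a continuous function $f>0$. The energy space is the real Hilbert space $H=(H^1(\Omega)/\R)\times L^2(\Omega)$, with $\|(y_0,y_1)\|^2=\int_\Omega|\nabla y_0|^2+y_1^2$. Let $U_f(t)$ be the propagator from time $0$ to time $t$. The decay rate of $f$ and the best decay rate of $\Omega$ are
\[
\omega(f)=\liminf_{t\to\infty}\Big(-\frac1t\log\|U_f(t)\|\Big),\qquad \omega^*(\Omega)=\sup_f\omega(f).
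\]

For a string, $\omega^*=\infty$, since the gain $f\equiv1$ extinguishes every solution in finite time. Time-dependent gains for strings, with fixed or moving ends, were studied in \cite{ABE} and by Mokhtari \cite{Mok}. The latter paper, which is our starting point, expresses the solution through products of reflection coefficients and designs the gain from a prescribed decay rate. (Its $f$ is the reciprocal of ours.) We investigate what remains of this design principle when $d\ge2$.

In higher dimensions, the theory mostly concerns gains that do not depend on time. Strong stability goes back to \cite{QR}, exponential stability to \cite{Chen,Lag,BLR}, and explicit rates to \cite{Kom1}. Koch and Tataru \cite{KT} described the high-frequency part of the spectrum by averages along rays, so the obstruction created by oblique rays is known in that case; see also \cite{Gal}. Eigenvalues of low frequency are a second obstruction, as in Lebeau's formula for internal damping \cite{Leb}, and rays give no information about them. Arbitrary rates can be obtained with nonlocal feedbacks that use the whole state \cite{Kom2}.

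For time-dependent \emph{internal} damping, geometric conditions for decay are given in \cite{LLTT,Kle}. Ghisi, Gobbino and Haraux \cite{GGH} showed that a pulsating damping $\delta(t)y_t$, acting in the whole domain, achieves every exponential rate. They treat the eigenmodes one at a time, which is not possible for \eqref{sys} because the feedback couples them.

In this paper we bound $\omega^*(\Omega)$ for every $\Omega$. When $\Omega$ is strictly convex, we prove that rays are the \emph{only} obstruction, and we solve the resulting optimization problem in the ball. To our knowledge, $\omega^*(\Omega)$ was not previously known for any domain of dimension at least two.

We use the following notation.
\begin{itemize}
\item \emph{Strictly convex} means convex with positive definite second fundamental form $\mathrm{II}$.
\item A \emph{ray} is a unit-speed billiard trajectory $\gamma:\R\to\overline\Omega$ whose reflections are transversal and locally finite in number. They occur at points $(t_k,x_k)$, and $c_k\in(0,1]$ is the cosine of the angle of incidence.
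\item The reflection coefficient of \eqref{sys} is $(c-f)/(c+f)$. We put
\[
G(c,f)=\log\Big|\frac{c+f}{c-f}\Big|\in(0,\infty],\qquad
A_f(\gamma,T)=\sum_{0\le t_k\le T}G\big(c_k,f(t_k,x_k)\big),
\]
\[
\Lambda_f(T)=\inf_\gamma A_f(\gamma,T),\qquad \Lambda(T)=\sup_{f\text{ smooth gain}}\Lambda_f(T).
\]
\item $\cS$ is the set of operators $U_f(T)$, where $T>0$ and $f$ is a smooth gain equal to $1$ near $t=0$ and $t=T$. We call $T$ the \emph{duration}. The set $\cS$ consists of contractions and is closed under products.
\item Let $\alpha\in L^2(\Omega)$ have compact support and let $\theta\in S^{d-1}$. A \emph{packet} of type $(\alpha,\theta)$ is a family $h^\lambda=(h^\lambda_0,h^\lambda_1)\in H$ with
\[
(\nabla h_0^\lambda,h_1^\lambda)=\alpha(x)\cos(\lambda\theta\cdot x)\,(-\theta,1)+o(1)\quad\text{in }L^2,\qquad\lambda\to\infty .
\]
For packets of types $(\alpha,\theta)$ and $(\alpha',\theta)$, the scalar product tends to $\int\alpha\alpha'$.
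\end{itemize}

We shall use two classical facts on billiards; see \cite[Ch.~6]{CFS}, \cite{AM} and \cite[\S24.3]{Hor}.
\begin{itemize}
\item[(B1)] Almost every $(x,\theta)\in\Omega\times S^{d-1}$ generates a ray, and the flow preserves $dx\,d\theta$. The flux of this measure at the boundary is $(\theta\cdot\nu)_+\,dt\,dS\,d\theta$.
\item[(B2)] If $\Omega$ is strictly convex, every $(x,\theta)\in\Omega\times S^{d-1}$ generates a ray. Every unit-speed geodesic of $\Gamma$ is a limit of rays, with locally uniform convergence of positions and velocities.
\end{itemize}
We also use geometrical optics along finitely many transversal reflections \cite{Tay,Ral,Mil}, in the following three forms. The gain is smooth, and in (G2) and (G3) the domain is strictly convex.
\begin{itemize}
\item[(G1)] If $\gamma$ is a ray with $\gamma(0),\gamma(T)\in\Omega$, there are unit vectors $z_n\in H$ with $\|U_f(T)z_n\|\to e^{-A_f(\gamma,T)}$.
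\item[(G2)] Consider solutions on a bounded open time interval $I$ whose initial data tend weakly to $0$. Along a subsequence, their energy densities converge in the open set $I\times\Omega$ to a superposition of rays. The weight carried by a ray is constant between reflections, and is multiplied by $e^{-2G(c_k,f(t_k,x_k))}$ at each reflection.
\item[(G3)] Let $\alpha\in C_c^\infty(\Omega)$. Suppose that the rays issued from $\supp\alpha\times\{\theta\}$ avoid a compact set $K\subset\Gamma$ during $[0,\tau]$. Then there is a packet of type $(\alpha,\theta)$, made of $C_c^\infty(\Omega)$ data, whose Neumann solutions $w^\lambda$ satisfy $w_t^\lambda\to0$ uniformly on $[0,\tau]\times K$.
\end{itemize}

\section{Main results}

We begin with well-posedness, allowing a boundary source. Put $\Sigma_T=(0,T)\times\Gamma$.

\begin{proposition}\label{wp}
Let $f>0$ with $f,1/f\in L^\infty(\Sigma_T)$, and let $Y^0\in H$, $h\in L^2(\Sigma_T)$. The wave equation with data $Y^0$ and boundary condition $\partial_\nu y+fy_t=h$ has a unique solution with $Y=(y,y_t)\in C([0,T];H)$ and $y_t|_{\Sigma_T}\in L^2$. It satisfies
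\begin{equation}\label{energy}
\|Y(T)\|^2+2\int_{\Sigma_T}fy_t^2=\|Y^0\|^2+2\int_{\Sigma_T}hy_t .
\end{equation}
The bounded operator $(Y^0,h)\mapsto(Y(T),y_t|_{\Sigma_T})$ depends analytically on $f\in L^\infty(\Sigma_T)$.
\end{proposition}

\begin{proof}
The case $f\equiv1$ is classical. Put $p=y_t+\partial_\nu y$ and $q=y_t-\partial_\nu y$. For $Y^0=0$, identity \eqref{energy} with $f\equiv1$ shows that $p\mapsto q$ is a contraction of $L^2(\Sigma_T)$. The general boundary condition reads
\[
p=\frac{1-f}{1+f}\,q+\frac{2h}{1+f},
\]
and $\|(1-f)/(1+f)\|_\infty<1$. A Neumann series gives all the assertions.
\end{proof}

\subsection{Limitation result}

Let $d\theta$ be the uniform probability measure on $S^{d-1}$, and set
\[
\ell_d(f)=\int_{\{\theta_1>0\}}\theta_1\,G(\theta_1,f)\,d\theta,\qquad C_d=\max_{f>0}\ell_d(f).
\]
For $d\ge2$ the logarithmic singularity is integrable. Thus $\ell_d$ is continuous and tends to $0$ at $0$ and at $\infty$, so $C_d$ is finite.

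\begin{theorem}\label{limit}
Let $\Omega\subset\R^d$, $d\ge2$, be a smooth bounded domain. For every gain $f$ and every $t\ge0$,
\[
\|U_f(t)\|\ge\exp\Big(-\frac1{|\Omega|}\int_0^t\!\!\int_\Gamma\ell_d(f)\Big)\ge\exp\Big(-C_d\frac{|\Gamma|}{|\Omega|}\,t\Big).
\]
Moreover $C_2=1$. In particular, $\omega^*(\Omega)\le|\Gamma|/|\Omega|$ in the plane.
\end{theorem}

\begin{remark}
The exponent has the form of the Sabine--Millington formula of room acoustics \cite{Mill}. Neither extinction in finite time nor superexponential decay of $\|U_f(t)\|$ is possible when $d\ge2$.
\end{remark}

\subsection{Optimal stability result}

The next theorem is our main result. It says that optimizing the gain for waves gives the same value as optimizing it for rays.

\begin{theorem}\label{main}
Let $\Omega\subset\R^d$, $d\ge2$, be smooth, bounded and strictly convex. Then
\[
\omega^*(\Omega)=\lim_{T\to\infty}\frac1T\ \sup_f\ \inf_\gamma\sum_{0\le t_k\le T}\log\Big|\frac{c_k+f(t_k,x_k)}{c_k-f(t_k,x_k)}\Big|,
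\]
where $f$ runs over smooth gains and $\gamma$ over rays. Some smooth gain has rate exactly $\omega^*(\Omega)$, and smooth time-periodic gains have rates arbitrarily close to it. If $\Omega$ lies in a ball of radius $R$, then $\omega^*(\Omega)\ge1/R$.
\end{theorem}

\begin{theorem}\label{ball}
Let $\Omega$ be a ball of radius $R$ in $\R^d$, $d\ge2$. Then $\|U_f(t)\|\ge e^{-\pi t/(2R)}$ for every gain and every $t\ge0$, and
\[
\omega^*(\Omega)=\frac{\pi}{2R}.
\]
The supremum of $\omega(f)$ over time-independent gains $f(x)$ is strictly smaller.
\end{theorem}

\begin{example}[Constant feedback]
In the unit ball, inequality \eqref{static} below shows that a constant gain has $\omega(f)\le1/f$, and $\omega(f)\le\frac12\log\frac{1+f}{1-f}$ if $f<1$. Hence $\omega(f)\le6/5$. The gain $f\equiv1$, which is perfect for the string, has rate at most $1$.
\end{example}

\begin{example}[Slow sweep]
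In the ball, the max--min problem is asymptotically solved by the slowly varying profile $f(t)=\sqrt{1-(t/T)^2}$, stopped just before it vanishes. This profile matches each angle of incidence in turn, and damps all rays at the same mean rate. The optimal gain consists of such sweeps, separated by rare phases that deal with the low frequencies.
\end{example}

\section{Construction of the decoupling feedback}

Throughout this section, $\Omega$ is strictly convex. Our aim is the following exact statement.

\begin{proposition}\label{dec}
For any finite-dimensional subspaces $E,E'\subset H$, there exists $V\in\cS$ such that $VE$ is orthogonal to $E'$.
\end{proposition}

The gain has three stages. First, a small rapid modulation copies the boundary values of the solution onto high-frequency packets. Next, a filter almost destroys the original wave and keeps the packets. Finally, a second modulation converts the packets into a low-frequency signal, which cancels what is left along $E'$.

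For a smooth function $b\ge0$ on $\Gamma$, let $S_b(t)$ be the contraction semigroup on $H$ with boundary condition $\partial_\nu y+by_t=0$. The Neumann flow $S_0$ is a unitary group.

\begin{lemma}\label{stat}
\begin{itemize}
\item[(i)] If $b_n\to b$ weakly-$*$ in $L^\infty(\Gamma)$, then $S_{b_n}(t)\to S_b(t)$ and $S_{b_n}(t)^*\to S_b(t)^*$ strongly.
\item[(ii)] $S_1(t)$ and $S_1(t)^*$ tend strongly to $0$ as $t\to\infty$.
\item[(iii)] The orbits of $S_0$ are precompact. For $t>0$, the operators $S_b(t)$ and $S_0(-t)$ belong to the strong closure $\overline\cS$ of $\cS$.
\end{itemize}
\end{lemma}

\begin{proof}
The adjoint of $S_b(t)$ is its conjugate by $(y_0,y_1)\mapsto(y_0,-y_1)$, so adjoints need no separate argument.

The resolvent of the generator at the point $1$ maps $(y_0,y_1)$ to $(y_0+v,v)$, where
\[
\int_\Omega(\nabla v\cdot\nabla\varphi+v\varphi)+\int_\Gamma bv\varphi=\int_\Omega(y_1\varphi-\nabla y_0\cdot\nabla\varphi),\qquad\varphi\in H^1(\Omega).
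\]
Since the trace $H^1(\Omega)\to L^2(\Gamma)$ is compact, $v_n\to v$ in $H^1$. The Trotter--Kato theorem gives (i). Assertion (ii) is the classical strong stability \cite{QR}.

The group $S_0$ has pure point spectrum. Hence its orbits are precompact, and $S_0(-t)$ is a strong limit of operators $S_0(t_n)$ with $t_n>0$. It remains to treat $S_b(t)$, and by (i) we may assume $b>0$. Interpolate between $b$ and $1$ on short intervals at both ends of $[0,t]$. The difference of the two solutions has a boundary source that tends to $0$ in $L^2$, and \eqref{energy} concludes.
\end{proof}

We now build the filter. A large gain on a sparse, finely distributed set acts on a fixed wave like the gain $1$, while most rays miss that set.

\begin{lemma}\label{filter}
Let $X\subset H$ be finite, let $(\alpha_k,\theta_k)$ be finitely many types, and let $\eps>0$. There exists $\Phi\in\overline\cS$ such that
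\[
\|\Phi z\|\le\eps,\quad\|\Phi^*z\|\le\eps\quad(z\in X),\qquad\limsup_{\lambda\to\infty}\|\Phi h^\lambda-h^\lambda\|\le\eps
\]
for every packet $h^\lambda$ of one of these types.
\end{lemma}

\begin{proof}
By Lemma \ref{stat}(ii) and (iii), we can fix $\tau>0$ with
\begin{equation}\label{small}
\|S_1(\tau)z\|<\eps,\qquad\|S_1(\tau)^*S_0(\tau)z\|<\eps\qquad(z\in X).
\end{equation}
By (B2) and compactness, the rays issued from the sets $\supp\alpha_k\times\{\theta_k\}$ have at most $n$ reflections during $[0,\tau]$, for some $n$. Fix an integer $L$ with $\frac nL\sum_k\|\alpha_k\|^2<\eps^2/4$.

Cut $\Gamma$ into small cells, and each cell into $L$ parts of equal area. Let $b_l\in[0,L]$ be a smooth approximation from inside of $L$ times the indicator of the union of the $l$-th parts. The functions $b_1,\dots,b_L$ have disjoint supports, and each tends weakly-$*$ to $1$ as the construction is refined. By Lemma \ref{stat}(i), we may assume that \eqref{small} holds with each $S_{b_l}$ in place of $S_1$.

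Let $X_{k,l}$ be the set of $x\in\Omega$ such that the ray issued from $(x,\theta_k)$ meets $\supp b_l$ during $[0,\tau]$. It is closed in $\Omega$. A point of $\supp\alpha_k$ lies in at most $n$ of the sets $X_{k,l}$. Hence, for some $l$,
\[
\sum_k\int_{X_{k,l}}\alpha_k^2<\eps^2/4 .
\]
Put $b=b_l$ and $\Phi=S_0(-\tau)S_b(\tau)\in\overline\cS$. The two bounds on $X$ hold.

Choose $\tilde\alpha_k\in C_c^\infty(\Omega\setminus X_{k,l})$ with $\|\alpha_k-\tilde\alpha_k\|<\eps/2$. Let $\tilde h^\lambda$ be the packet of type $(\tilde\alpha_k,\theta_k)$ given by (G3), with Neumann solution $w$. If $y$ is the solution with the same data and gain $b$, then $e=y-w$ satisfies $\partial_\nu e+be_t=-bw_t$. Therefore
\[
\|\Phi\tilde h^\lambda-\tilde h^\lambda\|^2=-2\int_{\Sigma_\tau}b\,e_t(e_t+w_t)\le\frac12\int_{\Sigma_\tau}bw_t^2\longrightarrow0 .
\]
Since $\|\Phi-I\|\le2$, the last bound follows.
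\end{proof}

Next we describe the effect of a modulated source. For $\theta\in S^{d-1}$, put
\[
\psi_\theta=t-\theta\cdot x,\qquad c=|\theta\cdot\nu|,\qquad\Sigma_\theta^\pm=\{(t,x)\in\R\times\Gamma:\ \pm\,\theta\cdot\nu(x)>0\}.
\]
Following a chord in the direction $\theta$ at unit speed defines a diffeomorphism $J_\theta:\Sigma_\theta^-\to\Sigma_\theta^+$.

\begin{lemma}\label{chord}
Let $f$ be a smooth gain, let $O$ be a sufficiently small neighbourhood of a point of $\Sigma^-_\theta$, and let $a\in L^2(O)$. Let $w$ be the wave that vanishes in the past and satisfies $\partial_\nu w+fw_t=a\cos\lambda\psi_\theta$. Let $\alpha$ be the function that is constant along lines of direction $(1,\theta)$, equals $a/(c+f)$ on $O$, and vanishes on the lines that miss $O$. Then, as $\lambda\to\infty$:
\begin{itemize}
\item[(i)] $w_t=\frac{2c}{c+f}\,\alpha\cos\lambda\psi_\theta+o(1)$ in $L^2(J_\theta O)$;
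\item[(ii)] if $t<0$ on $\overline O$ and $t>0$ on $J_\theta\overline O$, then $(w,w_t)(0)$ is a packet of type $(\alpha(0,\cdot),\theta)$.
\end{itemize}
\end{lemma}

\begin{proof}
By Proposition \ref{wp} and density, we may take $a\in C_c^\infty(O)$. Consider
\[
\lambda^{-1}\big(\alpha\sin\lambda\psi_\theta+\tilde\alpha\sin\lambda\tilde\psi\big).
\]
Here $\tilde\psi$ is the reflected phase, equal to $\psi_\theta$ on $J_\theta O$, and $\tilde\alpha$ solves its transport equation with $\tilde\alpha=\frac{c-f}{c+f}\alpha$ on $J_\theta O$. If $O$ is small, then up to the last time of $J_\theta\overline O$ the reflected wave meets neither a caustic nor the boundary again. Up to that time, the expression satisfies the equation and the boundary condition with errors $O(1/\lambda)$. The energy estimate bounds the error in $H$, and that of $w_t$ on the boundary in $L^2$, by $O(1/\lambda)$.
\end{proof}

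Enlarging $E$ or $E'$, we may assume that they have bases $(e_i)$ and $(e'_j)$ of the same size $N$. By Lemma \ref{stat}(ii), fix $T_0$ such that $S_1(T_0)|_E$ and $S_1(T_0)^*|_{E'}$ have norms less than $1$. Let $D$ be the diameter of $\Omega$, and put $T=T_0+D$.

For a gain $f$ on $[-T,T]\times\Gamma$, let $U_f^-$ and $U_f^+$ be the propagators over $[-T,0]$ and $[0,T]$. Let $y^i$ be the solution on $[-T,0]$ with data $e_i$ at time $-T$. Let $z^j$ be the wave on $[0,T]$ with data $e'_j$ at time $T$ and the adjoint boundary condition $\partial_\nu z-fz_t=0$. Their states at time $0$ are $U^-_fe_i$ and $(U_f^+)^*e'_j$. We write
\[
u=(y^1_t,\dots,y^N_t),\qquad v=(z^1_t,\dots,z^N_t)
\]
for their boundary values.

For $f\equiv1$, the choice of $T_0$ and \eqref{energy} show that the components of $u$ are linearly independent on $(-T,-D)\times\Gamma$, and those of $v$ on $(D,T)\times\Gamma$. This remains true when $\|f-1\|_\infty<\delta$, for some $\delta\in(0,1)$. Let $\mathcal F$ be the set of smooth gains with $\|f-1\|_\infty<\delta$ that equal $1$ near $t=-T,0,T$.

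\begin{lemma}\label{span}
There exists $f\in\mathcal F$ for which the matrices
\[
C(\theta,\varphi)=\int_{\Sigma^-_\theta}\varphi(p)\,u(p)\otimes v(J_\theta p)\,dp
\]
span $\R^{N\times N}$. Here $\theta\in S^{d-1}$, and $\varphi\in C_c^\infty(O)$ with $O$ as in Lemma \ref{chord}(ii).
\end{lemma}

\begin{proof}
\textbf{Step 1: choice of $f$.} For $j,k\ge1$, a \emph{$(j,k)$-chain} is a sequence
\[
p_{-j},\dots,p_{-1},p_1,\dots,p_k\in(-T,T)\times\Gamma
\]
with increasing times, in which consecutive points are joined by chords travelled at unit speed, and $t(p_{-1})<0<t(p_1)$. No reflection law is imposed. A chain is determined by its positions and any one of its times. This gives a Lebesgue measure on chains, which does not depend on the time chosen. For $B\in\R^{N\times N}$, define a function on $(j,k)$-chains by
\[
L_{j,k}B=u(p_{-j})\cdot Bv(p_k).
\]
By the Cauchy--Schwarz inequality, $L_{j,k}$ maps $\R^{N\times N}$ into $L^1$. It depends analytically on $f$.

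Fix an integer $n$ with $(n-2)D>2T$. Choose $f\in\mathcal F$ maximizing the sum of the ranks of the $L_{j,k}$ with $j+k\le n+1$. Ranks are lower semicontinuous, so each of them is constant near $f$. Let a dot denote the derivative in a direction $g$ of perturbation of $f$ within $\mathcal F$. Then
\begin{equation}\label{rank}
L_{j,k}B=0\quad\Longrightarrow\quad\dot L_{j,k}B\in\operatorname{Ran}L_{j,k},
\end{equation}
since otherwise the rank would increase.

\textbf{Step 2: lengthening the chains.} Let $j+k\le n$ and $L_{j,k}B=0$. We claim that $L_{j+1,k}B=0$.

Take $g=\varphi\cos\lambda\psi_\theta$ with $\varphi\in C_c^\infty(O)$, where $O$ is as in Lemma \ref{chord} and both $\overline O$ and $J_\theta\overline O$ lie in $(-T,0)\times\Gamma$. Then $\dot v=0$, and $\dot y^i$ has the boundary source $-gy^i_t$. This source tends weakly to $0$ as $\lambda\to\infty$, so $\dot L_{j,k}B$ tends weakly to $0$. By \eqref{rank} it stays in a fixed finite-dimensional space, hence it tends to $0$ in $L^1$.

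On the other hand, on chains with $p_{-j}\in J_\theta O$, Lemma \ref{chord}(i) gives
\[
\dot L_{j,k}B=-\beta(p_{-j})\,\cos\lambda\psi_\theta(p_{-j})\;(\varphi u)(J_\theta^{-1}p_{-j})\cdot Bv(p_k)+o(1)\quad\text{in }L^1,
\]
with a smooth $\beta>0$. Since $|\cos\lambda\psi_\theta|$ tends weakly-$*$ to $2/\pi$, the factor multiplying the cosine vanishes almost everywhere. Varying $O$ and $\varphi$, we find that for every $\theta$,
\[
u(J_\theta^{-1}p_{-j})\cdot Bv(p_k)=0
\]
for almost every chain with $p_{-j}\in\Sigma_\theta^+$ and $t(J_\theta^{-1}p_{-j})>-T$. For fixed $x\in\Gamma$, the other end of the chord is a diffeomorphism from $\{\theta\cdot\nu(x)>0\}$ onto $\Gamma\setminus\{x\}$. Fubini's theorem now proves the claim. By time reversal, $L_{j,k+1}B=0$ as well.

\textbf{Step 3: conclusion.} Let $B$ be orthogonal to all the matrices $C(\theta,\varphi)$. Then $L_{1,1}B=0$. By Step 2, $u(p)\cdot Bv(p')=0$ for almost every chain of $n$ chords from a point $p\in(-T,0)\times\Gamma$ to a point $p'\in(0,T)\times\Gamma$.

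Fix $p=(t,x)$ with $-T<t<-D$, and $x'\in\Gamma$. Consider the arrival time $\mathsf t$ at $x'$ of a succession of $n$ chords issued from $p$. It is a Lipschitz function of the intermediate points, which range over the connected manifold $\Gamma^{n-1}$. Its minimum is at most $t+D$ and its maximum is at least $t+(n-2)D$, so its range contains $(D,T)$. For almost every $(p,x')$, the set
\[
F=\{t'\in(D,T):\ u(p)\cdot Bv(t',x')\ne0\}
\]
has a null preimage under $\mathsf t$. The Lipschitz function $|F\cap(-\infty,\mathsf t)|$ then has zero gradient almost everywhere. So it is constant, and $|F|=0$.

Thus $u(p)\cdot Bv(p')=0$ for almost all $p\in(-T,-D)\times\Gamma$ and $p'\in(D,T)\times\Gamma$. Linear independence gives $B=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{dec}]
Fix $f$ as in Lemma \ref{span} and a basis $C^k=C(\theta_k,\varphi_k)$, $1\le k\le N^2$, with $\varphi_k\in C_c^\infty(O_k)$. Choose $\chi_k\in C_c^\infty(J_{\theta_k}O_k)$ equal to $1$ on $J_{\theta_k}(\supp\varphi_k)$, and put $c^k=|\theta_k\cdot\nu|$. For $s\in[-1,1]^{N^2}$, define
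\[
g^-=\sum_k\frac{c^k+f}{c^k}\,\varphi_k\cos(k\lambda\psi_{\theta_k}),\qquad
g^+_s=\sum_ks_k\,(c^k+f)\,\chi_k\cos(k\lambda\psi_{\theta_k}).
\]
These functions are bounded uniformly in $\lambda$ and $s$. By Proposition \ref{wp}, for small $\eta>0$,
\begin{align*}
Y_i^\eta&:=U^-_{f+\eta g^-}\,e_i=Y_i+\eta\dot Y_i+O(\eta^2),\\
Z_j^\eta&:=(U^+_{f+\eta g^+_s})^*e'_j=Z_j+\eta\dot Z_j+O(\eta^2),
\end{align*}
uniformly in $\lambda$ and $s$. The vectors $Y_i$ and $Z_j$ do not depend on $\lambda$ or $s$.

By Lemma \ref{chord}(ii), $\dot Y_i$ is a sum over $k$ of packets with direction $\theta_k$ and frequency $k\lambda$. The $k$-th envelope is $-\varphi_ku_i/c^k$, transported along the chords. By time reversal, $\dot Z_j$ is a similar sum, with envelopes $-s_k\chi_kv_j$. Packets with different frequencies are asymptotically orthogonal, and transport along the chords maps $c^k\,dp$ to $dx$. Hence
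\[
\big(\langle\dot Y_i,\dot Z_j\rangle\big)_{i,j}\longrightarrow\sum_ks_kC^k\qquad(\lambda\to\infty),
\]
uniformly in $s$.

Apply Lemma \ref{filter} with $\eps=\eta^3$ to the vectors $Y_i,Z_j$ and to the types occurring in the $\dot Y_i$. We have
\[
\langle\Phi Y_i^\eta,Z_j^\eta\rangle=\langle\Phi(Y_i^\eta-Y_i),Z_j^\eta-Z_j\rangle+\langle\Phi Y_i,Z_j^\eta\rangle+\langle Y_i^\eta-Y_i,\Phi^*Z_j\rangle .
\]
The last two terms are $O(\eta^3)$. So, for $\lambda$ large enough,
\begin{equation}\label{matrix}
\Big\|\big(\langle\Phi Y_i^\eta,Z_j^\eta\rangle\big)_{i,j}-\eta^2\sum_ks_kC^k\Big\|\le C\eta^3\qquad\text{for all }s,
\end{equation}
where $C$ does not depend on $\eta$. Fix such a $\lambda$. The $N$ vectors $Y_i^\eta$ do not depend on $s$. We can therefore replace $\Phi$ by some $\tilde\Phi\in\cS$ in \eqref{matrix}, at the cost of doubling $C$.

Set $V_s=U^+_{f+\eta g_s^+}\,\tilde\Phi\,U^-_{f+\eta g^-}\in\cS$. In the basis $(\eta^2C^k)$, the matrix $(\langle V_se_i,e'_j\rangle)$ has coordinates $s+\varrho(s)$, where $\varrho$ is continuous and $\|\varrho\|_\infty\le C'\eta$. If $\eta$ was chosen with $C'\eta\le1$, Brouwer's theorem gives a fixed point of $-\varrho$. For this $s$, the matrix vanishes.
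\end{proof}

\section{Proof of main results}

\subsection{Proof of the limitation theorem}

For every gain and every ray, we have
\begin{equation}\label{lower}
\|U_f(T)\|\ge e^{-A_f(\gamma,T)},\qquad\|U_f(T)\|\ge e^{-\Lambda(T)}.
\end{equation}
For smooth gains this is (G1), after a small time shift of $\gamma$ if it reflects at time $0$ or $T$. Both inequalities pass to uniform limits of gains, by Proposition \ref{wp}.

By (B1), the mean of $A_f(\gamma,T)$ for the probability measure $dx\,d\theta/|\Omega|$ equals $|\Omega|^{-1}\int_{\Sigma_T}\ell_d(f)$. Some ray does not exceed the mean, and \eqref{lower} gives the inequalities of Theorem \ref{limit}.

To compute $C_2$, put $\zeta(f)=f-\sqrt{f^2-1}$. For complex $f\notin(0,1]$ with $\re f>0$, we have $|\zeta|<1$ and
\[
\log\frac{f+\cos\vartheta}{f-\cos\vartheta}=4\sum_{k\text{ odd}}\frac{\zeta^k}k\cos k\vartheta .
\]
Integrate this against $\cos k\vartheta$, and against $1/\cos\vartheta$, over $(0,\pi/2)$. Then take real parts and let $f$ tend to the positive axis. For all $f>0$ and odd $k$, we obtain
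\begin{align}
\frac1\pi\int_0^{\pi/2}G(\cos\vartheta,f)\cos k\vartheta\,d\vartheta&=\frac1k\re\zeta(f)^k,\label{cheb}\\
\frac1\pi\int_0^{\pi/2}\frac{G(\cos\vartheta,f)}{\cos\vartheta}\,d\vartheta&=2\re\arctan\zeta(f)=\arcsin\min(1,1/f).\label{arc}
\end{align}
For $f\le1$, the function $\re\zeta(f)^k$ is the $k$-th Chebyshev polynomial. By \eqref{cheb}, $\ell_2=\re\zeta$, whose maximum is $\ell_2(1)=1$. \qed

\subsection{Proof of the optimal stability theorem}

We first bound the high frequencies. The next proposition is a time-dependent version of the estimate of \cite{KT}, and we prove it with tangential defect measures, as in \cite{GL,Leb,BL}. Recall that the distance $\|M\|_{\rm ess}$ from $M$ to the compact operators is the supremum of $\limsup\|Mz_n\|$ over weakly null sequences in the unit ball.

\begin{proposition}\label{ess}
Let $\Omega$ be strictly convex. Let $f$ be a smooth gain on $[-1,T+1]\times\Gamma$, equal to $1$ near both ends, and let $M$ be its propagator over $[-1,T+1]$. Then $\|M\|_{\rm ess}\le e^{-\Lambda_f(T)}$.
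\end{proposition}

\begin{proof}
Put $I=(-1,T+1)$. Let $y_n$ be solutions whose data at time $-1$ are weakly null and have norm at most $1$. By density, we may assume that they are smooth. We normalize the additive constants so that $y_n\rightharpoonup0$ in $H^1(I\times\Omega)$. By \eqref{energy}, $\partial_ty_n$ and $\partial_\nu y_n$ are bounded in $L^2(I\times\Gamma)$. The Rellich identity, for a vector field equal to $\nu$ on $\Gamma$, then bounds the tangential gradient. So the traces of $y_n$ are weakly null in $H^1(I\times\Gamma)$.

The energies are nonincreasing. Along a subsequence they converge to $e(t)=e_\Omega(t)+e_\Gamma(t)$, where the two terms are the parts of the limit energy density carried by $\Omega$ and by $\Gamma$. It suffices to prove, for each part, that
\begin{equation}\label{goal}
e_\bullet(t_1)\le e^{-2\Lambda_f(T)}e_\bullet(t_0)\qquad\text{for almost all }t_0\in(-1,0),\ t_1\in(T,T+1).
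\end{equation}
For $e_\Omega$, this is (G2). We turn to $e_\Gamma$.

\textbf{Step 1: the measures.} Use normal coordinates $(s,x')$, where $s$ is the distance to $\Gamma$. After multiplying $y_n$ by the square root of the Jacobian, we have
\[
\partial_s^2y_n+Py_n=o(1),\qquad(\partial_sy_n-f\partial_ty_n)|_{s=0}=o(1)\qquad\text{in }L^2 .
\]
Here $P$ is a symmetric tangential operator with principal symbol $r=\tau^2-|\xi|_s^2$, and $\partial_sr=-2\,\mathrm{II}(\xi,\xi)$ at $s=0$. Tangential operators of order $-1$ send $\nabla_{t,x}y_n$ to $0$ in $L^2_{\rm loc}$; for $\partial_sy_n$ this uses the equation. Along a subsequence, the pair $(|D_{t,x'}|y_n,\partial_sy_n)$ thus has a nonnegative matrix-valued tangential defect measure. Denote its diagonal entries by $m,m'$ and its off-diagonal entry by $m''$.

Let $Q$ be a symmetric tangential operator of order $0$ with real symbol $q$, compactly supported in $t\in I$ and in the collar. Pairing the equation with $Qy_n$ gives $m'=rm$. So $r\ge0$, and hence $\tau\ne0$, on $\supp m$. From now on we normalize $|\tau|=1$, so that $m$ is the measure of $\partial_ty_n$. Then $m'=rm$, $|m''|\le\sqrt r\,m$, and the limit energy density is $2m$. Let $\sigma$ be the defect measure of $\partial_ty_n|_{s=0}$, and put $\cV=H_r/(2\tau)$, where $H_r$ is the tangential Hamiltonian field.

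We pair the equation with two more multipliers, take real parts and integrate by parts in $s$. The first is a skew-adjoint operator with symbol $i\tau q$, applied to $y_n$. If $\partial_sq=0$ on $\supp m$, it gives
\begin{equation}\label{id1}
\int\cV q\,dm=\int fq\,d\sigma .
\end{equation}
The second is $Q\partial_sy_n$. If $q|_{s=0}$ is supported in $\{\tau\neq0\}$, it gives
\begin{equation}\label{id2}
\Big|\int(f^2+r)\,q\,d\sigma+\int(2r\,\partial_sq+q\,\partial_sr)\,dm\Big|\le C\int|\cV q|\sqrt r\,dm ,
\end{equation}
where the right-hand side comes from $\langle[Q,P]y_n,\partial_sy_n\rangle$.

\textbf{Step 2: restriction to the gliding set.} Let $\chi\in C_c^\infty(\R)$ equal $1$ near $0$. Taking $q=s\chi(s/\eps)\varphi(t)$ in \eqref{id2} and letting $\eps\to0$, we get $r\,1_{\{s=0\}}m=0$. Hence $m_0=1_{\{s=0\}}m$ is carried by the gliding set $\mathcal G=\{s=0,\ r=0\}$.

Put $w=\tau^{-2}\,r|_{s=0}$. By strict convexity, $w\ge r+c_0s\ge c_0s$ on $\supp m$ for some $c_0>0$, if the collar is thin. Also $\cV w=O(s)$, because $w$ Poisson-commutes with $r|_{s=0}$. Therefore $\cV\chi(w/\eps)$ is bounded on $\supp m$ uniformly in $\eps$, and it tends to $0$ pointwise.

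Take $q=q_0(t,x',\tau,\xi)\chi(w/\eps)$, multiplied by a fixed cutoff in $s$ equal to $1$ near $0$. For small $\eps$, we have $\partial_sq=0$ on $\supp m$. Let $\eps\to0$ in \eqref{id1} and \eqref{id2}. With $\sigma_0=1_{\mathcal G}\sigma$ and $\kappa=\mathrm{II}(\xi,\xi)$, we find
\[
\int\cV q_0\,dm_0=\int fq_0\,d\sigma_0,\qquad f^2\sigma_0=2\kappa\,m_0 .
\]
On $\mathcal G$, the field $\cV$ is $\partial_t$ plus the unit-speed geodesic field of $\Gamma$. Thus $m_0$ is transported along geodesics with the factor $\exp(-2\int\kappa/f\,dt)$.

\textbf{Step 3: comparison with rays.} Approximate a geodesic by rays, as in (B2). Their chords have lengths $2c_k/\kappa+O(c_k^2)$, and $G(c_k,f)=2c_k/f+O(c_k^3)$, with $\max c_k\to0$. So $A_f(\gamma,T)\to\int_0^T\kappa/f\,dt$. This integral is therefore at least $\Lambda_f(T)$, and \eqref{goal} holds for $e_\Gamma$.
\end{proof}

We now remove the low frequencies. The idea of sending the slowly decaying directions into the rapidly decaying ones is borrowed from the theory of Lyapunov exponents \cite{Bo,BM}. Proposition \ref{dec} lets us do this with a positive boundary gain.

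Let $\rho$ and $\rho_{\rm ess}$ denote the spectral radius and the essential spectral radius. Call a pair $(a,b)$ with $a<b$ \emph{attained} if some $M\in\cS$, of duration $T$, satisfies
\[
\rho(M)<e^{-aT},\qquad\rho_{\rm ess}(M)<e^{-bT}.
\]
Repeating its gain periodically then gives a smooth periodic gain with $\omega(f)>a$.

\begin{lemma}\label{half}
Let $\Omega$ be strictly convex. If $(a,b)$ is attained, so is $\big(\frac{a+b}2,b\big)$.
\end{lemma}

\begin{proof}
Choose $a'\in(a,b)$ and $b'>b$ for which the two strict inequalities still hold. The spectrum of $M$ in $\{|z|\ge e^{-b'T}\}$ consists of finitely many eigenvalues of finite multiplicity. Its Riesz projection $\Pi$ is real and has finite rank, and
\[
\|M^k\Pi\|\le Ce^{-a'kT},\qquad\|M^k(I-\Pi)\|\le Ce^{-b'kT}.
\]
Apply Proposition \ref{dec} to the ranges of $\Pi$ and $\Pi^*$. It gives $V\in\cS$, of some duration $T_V$, with $\Pi V\Pi=0$.

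The operator $M'=M^kVM^k\in\cS$ has duration $2kT+T_V$. Split both factors $M^k$ according to $\Pi$ and $I-\Pi$. The term containing $\Pi$ twice vanishes, and the terms containing it once have finite rank. Hence
\[
\|M'\|\le3C^2e^{-(a'+b')kT},\qquad\|M'\|_{\rm ess}\le C^2e^{-2b'kT}.
\]
As $C$ and $T_V$ do not depend on $k$, a large $k$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that $\Omega\subset B(0,R)$, and take $f\equiv1$. Along a ray, $\gamma\cdot\dot\gamma\in[-R,R]$ increases at unit rate and drops by $2c_k\,x_k\cdot\nu\le2Rc_k$ at each reflection. Since $G(c,1)\ge2c$, we get
\begin{equation}\label{virial}
\Lambda(T)\ge T/R-2 .
\end{equation}

Now let $f$ be a smooth gain on $[0,T]\times\Gamma$ and let $0<b<\Lambda_f(T)/(T+2)$. Extend $f$ as in Proposition \ref{ess}. That proposition shows that $(-1,b)$ is attained. By repeated use of Lemma \ref{half}, $(a,b)$ is attained with $a$ arbitrarily close to $b$. Writing $\omega_{\rm per}$ for the supremum of the rates of smooth periodic gains, we obtain
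\[
\limsup_{T\to\infty}\frac{\Lambda(T)}T\le\omega_{\rm per}\le\omega^*(\Omega)\le\liminf_{T\to\infty}\frac{\Lambda(T)}T .
\]
The last inequality is \eqref{lower}. All four numbers are thus equal, and they are at least $1/R$ by \eqref{virial}.

Finally, take $0<a_j\uparrow\omega^*(\Omega)$. Taking powers of period maps, we find $M_j\in\cS$, of duration $T_j$, with $\|M_j\|\le e^{-a_jT_j}$. Apply $M_1$ repeatedly, then $M_2$, and so on, passing to $M_{j+1}$ only when the elapsed time exceeds $j(1+T_{j+1})$. At any time $t$, the unfinished block is a contraction of duration $o(t)$. The resulting smooth gain therefore has rate $\omega^*(\Omega)$.
\end{proof}

\subsection{Proof of the theorem on the ball}

By scaling, let $R=1$. Along a ray, $c_k=c$ is constant, and the reflections are spaced by $2c$. The attenuation per unit time is
\[
K(c,f)=\frac{G(c,f)}{2c},\qquad K(0,f)=\frac1f .
\]
This function is continuous from $[0,1]\times(0,\infty)$ to $(0,\infty]$.

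\textbf{Upper bound.} Average over all rotations and time shifts of a ray with parameter $c$. By \eqref{lower},
\begin{equation}\label{avg}
-\log\|U_f(T)\|\le\frac1{|\Gamma|}\int_{\Sigma_T}K\big(c,f(t,x)\big)\,dt\,dS\qquad(0<c\le1).
\end{equation}
Put $c=\cos\vartheta$ and average over $\vartheta\in(0,\pi/2)$. By \eqref{arc}, the mean of $K(\cos\vartheta,f)$ is $\arcsin\min(1,1/f)\le\pi/2$. Hence $\|U_f(T)\|\ge e^{-\pi T/2}$.

\textbf{Lower bound.} The function $G$ is symmetric, so \eqref{cheb} with $k=1$ gives
\begin{equation}\label{equal}
\int_0^1K\big(c,\sqrt{1-s^2}\big)\,ds=\frac\pi2\qquad(0\le c\le1),
\end{equation}
the case $c=0$ being immediate. Put $K_\eps=\min(K,1/\eps)$, and consider on $[0,T]$ the gain
\[
f(t)=\sqrt{1-(1-\eps)^2t^2/T^2}.
\]
The function $K_\eps$ is uniformly continuous on the relevant compact set. Comparing a Riemann sum with its integral, we get
\[
\frac{A_f(\gamma,T)}T\ge\frac1T\sum_k2c\,K_\eps\big(c,f(t_k)\big)\ge\int_0^{1-\eps}K_\eps\big(c,\sqrt{1-s^2}\big)\,ds-o(1)
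\]
as $T\to\infty$, uniformly over all rays. The last integral is continuous in $c\in[0,1]$, and by \eqref{equal} it increases to $\pi/2$ as $\eps\downarrow0$. The convergence is uniform by Dini's theorem. Thus $\lim\Lambda(T)/T\ge\pi/2$, and Theorem \ref{main} gives $\omega^*=\pi/2$.

\textbf{Time-independent gains.} Let $f=f(x)$, and let $\mu$ be its distribution under the normalized surface measure. From \eqref{avg}, and from \eqref{lower} applied to a diameter,
\begin{equation}\label{static}
\omega(f)\le\int K(c,\cdot)\,d\mu\quad(0<c\le1),\qquad
\omega(f)\le\frac{G(1,f(x))+G(1,f(-x))}4\quad(x\in\Gamma).
\end{equation}
Suppose that $\omega(f_n)\to\pi/2$ for a sequence of such gains, and put $k_n(\vartheta)=\int K(\cos\vartheta,\cdot)\,d\mu_n$. Then $k_n\ge\omega(f_n)$, while the mean of $k_n$ over $(0,\pi/2)$ is $\int\arcsin\min(1,1/f)\,d\mu_n\le\pi/2$. It follows that $k_n\to\pi/2$ in $L^1$. It also follows that a subsequence of $\mu_n$ converges to a probability measure $\mu_\infty$ on $[0,1]$.

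Let $\mu_*$ be the distribution of $\sqrt{1-s^2}$, with $s$ uniform in $(0,1)$. By \eqref{equal}, the function associated in the same way with $\mu_*$ is the constant $\pi/2$. Integrating $k_n$ against $\cos\vartheta\cos k\vartheta$ and using \eqref{cheb}, we see that $\mu_\infty$ and $\mu_*$ agree on all odd polynomials. These are dense among the continuous functions on $[0,1]$ that vanish at $0$. Hence $\mu_\infty=\mu_*$.

The second inequality in \eqref{static} shows that $G(1,f_n)\ge2\omega(f_n)$ on at least half of the sphere. In the limit, $\mu_*\big([\tanh\frac\pi2,1]\big)\ge\frac12$. But this mass equals $1/\cosh\frac\pi2<0.4$, a contradiction. \qed

\section{Further remarks and open questions}

We close with some limits of these results and the questions they raise.

\begin{itemize}
\item Theorem \ref{limit} holds in every smooth bounded domain, whereas Theorem \ref{main} is proved only for strictly convex ones, with feedback on the whole boundary. We expect the same formula in general, with generalized rays in place of rays.

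\item The decoupling phases are not explicit. We have no bound on their duration, and the gain takes both very small and very large values during them. The best rate under fixed bounds $0<f_{\min}\le f\le f_{\max}$ remains open.

\item Does $\omega^*(\Omega)\ge\pi/(2R)$ hold for every strictly convex domain contained in a ball of radius $R$? By \eqref{equal}, a gain with distribution $\mu_*$ attenuates a reflection by $\pi c$ on average. The proof of \eqref{virial} would give the answer if every ray could be made to see this average.

\item In a non-cylindrical domain, the Doppler effect destroys the invariant measure used in Theorem \ref{limit}, and it can concentrate rays near normal incidence. We do not know whether a periodic motion of the boundary, slower than the waves, allows superexponential decay when $d\ge2$.
\end{itemize}

\end{document}
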